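\documentclass[conference]{IEEEtran}
\usepackage{bm,cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\qn}[1]{\|#1\|_{\mathcal Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\C{\mathbb C}\def\E{\mathbb E}
\def\tran{\mathsf T}\def\tranH{\mathsf H}
\def\smin{\sigma_{\min}}\def\smax{\sigma_{\max}}
\def\va{\bm a}\def\vb{\bm b}\def\ve{\bm e}\def\vg{\bm g}
\def\vh{\bm h}\def\vx{\bm x}\def\vy{\bm y}
\def\mA{\bm A}\def\mB{\bm B}\def\mC{\bm C}\def\mD{\bm D}
\def\mE{\bm E}\def\mH{\bm H}\def\mI{\bm I}\def\mM{\bm M}
\def\mN{\bm N}\def\mS{\bm S}\def\mU{\bm U}\def\mV{\bm V}
\def\mW{\bm W}\def\mX{\bm X}\def\mY{\bm Y}\def\mZ{\bm Z}
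\def\bDelta{\bm\Delta}\def\bSigma{\bm\Sigma}
\def\calA{\mathcal A}\def\calG{\mathcal G}\def\calH{\mathcal H}
\def\calI{\mathcal I}\def\calP{\mathcal P}\def\calQ{\mathcal Q}

\begin{document}

\title{A Short Convergence Proof of Riemannian Gradient Descent for
Joint Blind Super-Resolution and Demixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Integrated Sensing and Communication (ISAC), a receiver that knows
neither the channels nor the waveforms of its users faces a joint blind
super-resolution and demixing problem. Xiang et al.\ stated a linear
convergence theorem for Riemannian gradient descent (RGD) on this
problem. We give a short, self-contained proof of that theorem. It rests
on one concentration lemma and one algebraic lemma, and it replaces the
isometry analysis on moving tangent spaces by an estimate of a single
inner product. Beyond basic linear algebra, only the matrix Bernstein
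inequality is quoted. The proof also closes a gap in the original
induction and saves a logarithmic factor in the sample size.
\end{abstract}

\section{Introduction}

ISAC systems let radar and communication users share a frequency band.
When both the propagation paths and the transmitted waveforms are
unknown, the receiver must separate the users and resolve their delays
from one superposed signal. This task is called Joint Blind
Super-resolution and Demixing (JBSD).

Xiang et al.\ \cite{xiang} proposed an RGD method for JBSD. Their main
theorem asserts linear convergence at a rate that does not depend on the
condition number. The difficulty in proving it is that the sensing
operator is not a near isometry on all low-rank matrices. The proof in
\cite{xiang} imports from \cite{chen24} an initialization bound and an
isometry on the tangent space at the solution. It then transfers the
isometry to the tangent space at each iterate, using a perturbation
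bound for projectors and a five-term operator expansion. A second
five-term expansion bounds the error.

In this paper we prove the theorem, including the imported estimates, by
a shorter route. We keep the usual plan of a spectral start followed by
local contraction, and simplify it in three ways.
\begin{itemize}
\item We dispense with the transfer of the isometry. The error and the
search directions are all nearly tangent \emph{at the solution}, so the
Cauchy--Schwarz inequality for the Hessian of the loss gives the
contraction directly.
\item We add the normal components of the users in $\ell_1$. The total
error is then the only quantity that the induction has to track.
\item We concentrate over the samples, with all users taken together.
The first column and the last block row of a Hankel matrix contain the
whole signal. As a result, the initialization and the isometry follow
from the same tail bound with the same parameter.
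\end{itemize}

\section{Problem Formulation}

We use the model of \cite{xiang}. User $k\in\{1,\dots,K\}$ has $r$ paths
with delays $\tau_{k,p}$ and amplitudes $d_{k,p}$. The sampled spectrum
of its waveform is $\vg_k=\mB_k\vh_k$, where $\mB_k\in\C^{n\times s}$ is
known and $\vh_k\in\C^s$ is unknown. For $j=0,\dots,n-1$ the receiver
observes
\begin{align*}
y[j]=\sum_{k=1}^K\sum_{p=1}^r d_{k,p}e^{-\imath2\pi j\tau_{k,p}}\vg_k[j].
\end{align*}
Put $\va_\tau=(e^{-\imath2\pi j\tau})_{j=0}^{n-1}$ and
$\mX_{k,\natural}=\sum_p d_{k,p}\vh_k\va_{\tau_{k,p}}^\tran$. Let
$\vb_{k,j}$ and $\vx_{k,j}$ be the columns of $\mB_k^\tranH$ and
$\mX_{k,\natural}$. Then
\begin{align}\label{eq:model}
y[j]=\sum_{k=1}^K\vb_{k,j}^\tranH\vx_{k,j}.
\end{align}
Equivalently, $\vy=\sum_k\calA_k(\mX_{k,\natural})$, where
\begin{align*}
\calA_k(\mX)[j]=\vb_{k,j}^\tranH\mX\ve_j,\qquad
\calA_k^*(\vy)=\sum_j y[j]\,\vb_{k,j}\ve_j^\tran .
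\end{align*}
Adjoints refer to $\ip{\mX}{\mY}=\operatorname{trace}(\mX^\tranH\mY)$,
and $\|\cdot\|$ denotes the operator norm. The aim is to recover the
matrices $\mX_{k,\natural}$ from $\vy$.

For $K=1$, guarantees are known for convex programs \cite{chi,vhl},
projected gradient descent \cite{mao}, and fast iterative hard
thresholding \cite{zhu}. The analysis in \cite{zhu}, which builds on
\cite{wei,cai}, is the closest predecessor of \cite{xiang} and also
transfers the isometry to moving tangent spaces. For Gaussian
measurements, Wu et al.\ \cite{wu} obtain an isometry on all low-rank
matrices. That property fails here once $s\ge2$: if
$\vb_{k,0}^\tranH\vh=0$ and $\vh\ne\bm0$, then $\calA_k$ annihilates
$\vh\ve_0^\tran$, whose Hankel lift has rank one.

For several users, convex methods are studied in \cite{vargas,wang} and
scaled gradient descent in \cite{chen24}. Our proof borrows several
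ideas. Concentration on a fixed tangent space is standard for Hankel
models \cite{chenchi,vhl}, and a joint isometry for all users appears in
blind demixing \cite{jung}. Our initialization bound is in the spirit of
the one for Hankel completion in \cite{cai}. Splitting the error into a
tangent part and a small remainder is used for blind deconvolution in
\cite{li}. Lemma~\ref{lem:alg} is a form of the tangent space estimates
of \cite{wei}, for which we include a direct proof.

\section{Algorithms}

Fix $n_1+n_2=n+1$. Let $\mH_j\in\{0,1\}^{n_1\times n_2}$ have ones
exactly at the positions $(a,c)$ with $a+c=j$, where indices start at
$0$. Let $w_j$ be the number of these positions, and note that
$\|\mH_j\|=1$. With $\mD=\operatorname{diag}(\sqrt{w_j})$, the
vectorized Hankel lift and its normalization are
\begin{align*}
\calH(\mX)=\sum_{j=0}^{n-1}\mH_j\otimes(\mX\ve_j),\qquad
\calG(\mX)=\calH(\mX\mD^{-1}).
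\end{align*}
The map $\calG$ is an isometry, so $\calG\calG^*$ is an orthogonal
projection. The targets are the rank-$r$ matrices
$\mZ_{k,\natural}=\calH(\mX_{k,\natural})\in\C^{sn_1\times n_2}$.

We write $\mZ=(\mZ_1,\dots,\mZ_K)$ for a tuple of $sn_1\times n_2$
matrices, with $\ip{\mY}{\mZ}=\sum_k\ip{\mY_k}{\mZ_k}$ and
$\fro{\mZ}^2=\ip{\mZ}{\mZ}$. The loss of \cite{xiang} is
\begin{align*}
f(\mZ)&=\frac12\Big\|\mD\vy-\sum_k\calA_k\calG^*(\mZ_k)\Big\|_2^2\\
&\quad+\frac12\sum_k\fro{(\calI-\calG\calG^*)(\mZ_k)}^2 .
\end{align*}
It is quadratic and vanishes at $\mZ_\natural$. Its gradient is
$\nabla f(\mZ)=\calQ(\mZ-\mZ_\natural)$, where the positive semidefinite
operator $\calQ$ is given by
\begin{align}\label{eq:Q}
\calQ(\mY)_k=\sum_{\ell}\calG\calA_k^*\calA_\ell\calG^*(\mY_\ell)
+(\calI-\calG\calG^*)(\mY_k).
\end{align}

Let $\mM=\mU\bSigma\mV^\tranH$ be the compact singular value
decomposition (SVD) of a rank-$r$ matrix. The tangent space $T(\mM)$
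consists of all matrices $\mM\mC+\mC'\mM$ with $\mC,\mC'$ square. The
orthogonal projection onto it is
\begin{align}\label{eq:proj}
\calP_{T(\mM)}(\mY)=\mU\mU^\tranH\mY+(\mI-\mU\mU^\tranH)\mY\mV\mV^\tranH .
\end{align}
We set $T=\prod_kT(\mZ_{k,\natural})$ and $T_t=\prod_kT(\mZ_{k,t})$. The
truncated SVD $\calP_r$ gives a best approximation of rank at most $r$
in both the operator norm and the Frobenius norm.

Algorithm~\ref{alg} is the method of \cite{xiang}. The starting point
and the step sizes are specified there only in the proof, which uses the
spectral initialization of \cite{chen24} and $7/8\le\alpha_t\le1$. We
state both explicitly.

\begin{algorithm}[ht]
\caption{RGD with spectral initialization}\label{alg}
$\mZ_{k,0}=\calP_r(\calH\calA_k^*(\vy))$ for $k=1,\dots,K$\;
\For{$t=0,1,2,\dots$}{
$\mW_t=\mZ_t-\alpha_t\calP_{T_t}(\nabla f(\mZ_t))$\;
$\mZ_{k,t+1}=\calP_r(\mW_{k,t})$ for $k=1,\dots,K$\;
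}
\end{algorithm}

\section{Theoretical Results}

The two assumptions are those of \cite{xiang}.

\begin{assumption}[$\mu_0$-incoherence]\label{as:0}
The $Kn$ vectors $\vb_{k,j}$ are independent copies of a random vector
$\vb\in\C^s$ with
\begin{align*}
\E\,\vb=\bm0,\qquad \E\,\vb\vb^\tranH=\mI,\qquad
\max_p|\vb[p]|^2\le\mu_0 .
\end{align*}
\end{assumption}

\begin{assumption}[$\mu_1$-incoherence]\label{as:1}
Write the compact SVD of $\mZ_{k,\natural}$ as
$\mU_k\bSigma_k\mV_k^\tranH$, and split $\mU_k$ into consecutive blocks
$\mU_{k,0},\dots,\mU_{k,n_1-1}\in\C^{s\times r}$. For all $k,a,c$,
\begin{align*}
\fro{\mU_{k,a}}^2\le\frac{\mu_1r}{n},\qquad
\|\ve_c^\tran\mV_k\|_2^2\le\frac{\mu_1r}{n}.
\end{align*}
\end{assumption}

Note that $\mu_0\ge\E|\vb[p]|^2=1$, and that $\mu_1\ge1$ because
$\fro{\mV_k}^2=r$. Let $\smin=\min_k\sigma_r(\mZ_{k,\natural})$,
$\smax=\max_k\sigma_1(\mZ_{k,\natural})$ and $\kappa=\smax/\smin$.

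\begin{theorem}\label{thm}
For every $\gamma>0$ there is a constant $C_\gamma$ with the following
property. Under Assumptions~\ref{as:0} and~\ref{as:1}, let
$7/8\le\alpha_t\le9/8$ and
\begin{align}\label{eq:n}
n\ge C_\gamma K^2s^2r^2\kappa^2\mu_0^2\mu_1\log(sn).
\end{align}
Then, with probability at least $1-(sn)^{-\gamma}$, all matrices
$\mZ_{k,t}$ in Algorithm~\ref{alg} have rank $r$, and for all $t\ge0$
\begin{align}\label{eq:main}
\sum_{k=1}^K\fro{\mZ_{k,t}-\mZ_{k,\natural}}^2
\le\frac1{4^t}\cdot\frac{\smin^2}{160^2\mu_0s}.
\end{align}
\end{theorem}

\begin{remark}
Theorem~IV.1 of \cite{xiang} assumes \eqref{eq:n} with $\log^2(sn)$. It
bounds the left side of \eqref{eq:main} by
\begin{align}\label{eq:old}
\frac1{2^t}\cdot\frac{\sigma_0^2}{K\mu_0s(1+\varepsilon)},\qquad
\sigma_0^2=\sum_k\sigma_r^2(\mZ_{k,\natural}),
\end{align}
where $\varepsilon$ is a small constant. Since $\smin^2\le\sigma_0^2/K$,
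Theorem~\ref{thm} implies that statement for every
$\varepsilon\in[0,1]$.
\end{remark}

\begin{remark}
The induction in \cite{xiang} carries the bound \eqref{eq:old}. Its step
\cite[Lemma~VI.2]{xiang} needs the relative error
$\fro{\mZ_{k,t}-\mZ_{k,\natural}}/\sigma_r(\mZ_{k,\natural})$ of
\emph{each} user to be $O(1/\sqrt{K\mu_0s})$. This does not follow: at
$t=0$, \eqref{eq:old} allows one user a relative error of order
$1/\sqrt{\mu_0s}$, even if all $\sigma_r(\mZ_{k,\natural})$ are equal.
Inequality \eqref{eq:near} below makes such a condition unnecessary.
\end{remark}

\section{Proof of Main Result}

The proof is an induction. It uses Lemmas~\ref{lem:conc}
and~\ref{lem:alg}, which are proved at the end of this section. We may
assume $sn\ge2$. Put $\nu=\mu_0s\ge1$, so that
$\|\vb_{k,j}\|_2^2\le\nu$, and set
\begin{align*}
\delta=\frac1{40},\qquad R=\frac{\delta\smin}{4\sqrt\nu},\qquad
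\eta=\frac1{480\kappa\sqrt{Kr\nu}}\le\delta .
\end{align*}
Take $C_\gamma=8\cdot480^2(\gamma+3)$. By Lemma~\ref{lem:conc} and
\eqref{eq:n}, the bounds
\begin{align}
\|\calP_T(\calQ-\calI)\calP_T\|&\le\eta,\label{eq:iso}\\
\max_k\|\calH\calA_k^*(\vy)-\mZ_{k,\natural}\|&\le\eta\smax\label{eq:init}
\end{align}
hold except with probability $4Ksn^2(sn)^{-\gamma-3}$. This is at most
$(sn)^{-\gamma}$, since \eqref{eq:n} forces $n\ge4K$. On this event we
show that $\fro{\mZ_t-\mZ_\natural}\le2^{-t}R$, which is
\eqref{eq:main}.

\emph{Initialization.} By \eqref{eq:init} and the optimality of
$\calP_r$, the matrix $\mZ_{k,0}-\mZ_{k,\natural}$ has operator norm at
most $2\eta\smax$. Its rank is at most $2r$. Hence
\begin{align*}
\fro{\mZ_0-\mZ_\natural}\le2\sqrt{2Kr}\,\eta\smax\le R .
\end{align*}

\emph{Induction step.} Let $\bDelta=\mZ_t-\mZ_\natural$ satisfy
$\fro{\bDelta}\le R$. Weyl's inequality gives
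$\sigma_r(\mZ_{k,t})\ge\smin/2$, so $\mZ_{k,t}$ has rank $r$. From
$\mW_t-\mZ_\natural=\bDelta-\alpha_t\calP_{T_t}\calQ\bDelta$ we obtain
\begin{align}\label{eq:split}
\fro{\mW_t-\mZ_\natural}\le|1-\alpha_t|\,\fro{\bDelta}+I_1+\alpha_tI_2,
\end{align}
where $I_1=\fro{(\calI-\calP_{T_t})\bDelta}$ and
$I_2=\fro{\calP_{T_t}(\calQ-\calI)\bDelta}$.

\emph{The term $I_1$.} Lemma~\ref{lem:alg}, applied to each pair
$(\mM,\mN)=(\mZ_{k,\natural},\mZ_{k,t})$, gives
\begin{align*}
I_1\le\frac{2R}{\smin}\fro{\bDelta}\le\frac\delta2\fro{\bDelta}.
\end{align*}

\emph{The term $I_2$.} For a tuple $\mY$, write
$\mY^\parallel=\calP_T\mY$ and $\mY^\perp=\mY-\mY^\parallel$. Suppose
that $\mY\in T_t$ or $\mY=\bDelta$. Lemma~\ref{lem:alg} with
$(\mM,\mN)=(\mZ_{k,t},\mZ_{k,\natural})$, followed by Cauchy--Schwarz
over $k$, gives
\begin{align}\label{eq:near}
\sqrt\nu\sum_k\fro{\mY_k^\perp}
&\le\frac{4\sqrt\nu}{\smin}\sum_k\fro{\bDelta_k}\fro{\mY_k}\notag\\
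&\le\delta\fro{\mY}.
\end{align}

Consider the seminorm $\qn{\mZ}=\ip{\mZ}{\calQ\mZ}^{1/2}$. If only the
$k$-th component of $\mZ$ is nonzero, then $\|\calA_k\|^2\le\nu$ implies
\begin{align*}
\qn{\mZ}^2\le\nu\fro{\calG^*\mZ_k}^2+\fro{(\calI-\calG\calG^*)\mZ_k}^2
\le\nu\fro{\mZ_k}^2 .
\end{align*}
By the triangle inequality, $\qn{\mZ}\le\sqrt\nu\sum_k\fro{\mZ_k}$ for
every tuple $\mZ$. Therefore \eqref{eq:near} and \eqref{eq:iso} show
that, for $\mY\in T_t$ and for $\mY=\bDelta$,
\begin{align*}
\max\{\qn{\mY^\perp},\fro{\mY^\perp}\}&\le\delta\fro{\mY},\\
\qn{\mY^\parallel}&\le(1+\delta)\fro{\mY}.
\end{align*}

Now let $\mY\in T_t$ with $\fro{\mY}=1$. Tangent and normal parts are
orthogonal, so
\begin{align*}
\ip{\mY}{(\calQ-\calI)\bDelta}
&=\ip{\mY^\parallel}{(\calQ-\calI)\bDelta^\parallel}\\
&\quad+\ip{\mY^\parallel}{\calQ\bDelta^\perp}
+\ip{\mY^\perp}{\calQ\bDelta^\parallel}\\
&\quad+\ip{\mY^\perp}{\calQ\bDelta^\perp}
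-\ip{\mY^\perp}{\bDelta^\perp}.
\end{align*}
Bound the first term by \eqref{eq:iso}, the next three by
Cauchy--Schwarz for $\qn{\cdot}$, and the last by Cauchy--Schwarz for
$\fro{\cdot}$. The supremum over $\mY$ then gives
\begin{align*}
I_2\le\big(\delta+2\delta(1+\delta)+2\delta^2\big)\fro{\bDelta}
\le4\delta\fro{\bDelta}.
\end{align*}

Finally, the optimality of $\calP_r$ gives
$\fro{\mZ_{t+1}-\mW_t}\le\fro{\mZ_\natural-\mW_t}$. With
\eqref{eq:split}, this yields
\begin{align*}
\fro{\mZ_{t+1}-\mZ_\natural}
\le2\Big(\frac18+\frac\delta2+\frac98\cdot4\delta\Big)\fro{\bDelta}
=\frac12\fro{\bDelta}.
\end{align*}
This closes the induction and proves Theorem~\ref{thm}. \hfill$\square$

\subsection{Useful Lemmas}

The matrix Bernstein inequality \cite[Theorem~1.6]{tropp} reads as
follows. Let $\mE_j$ be finitely many independent, centered
$d_1\times d_2$ random matrices with $\|\mE_j\|\le L$. If
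$\|\sum_j\E\,\mE_j\mE_j^\tranH\|$ and $\|\sum_j\E\,\mE_j^\tranH\mE_j\|$
are at most $v$, then for all $\eta>0$
\begin{align*}
\mathbb P\Big\{\Big\|\sum_j\mE_j\Big\|\ge\eta\Big\}
\le(d_1+d_2)\exp\Big(\frac{-\eta^2/2}{v+L\eta/3}\Big).
\end{align*}
We apply it to $\mE_j=\mS_j-\E\mS_j$, where the $\mS_j$ are independent
and
\begin{align}\label{eq:hyp}
\|\mS_j\|,\ \Big\|\sum_j\E\,\mS_j\mS_j^\tranH\Big\|,\
\Big\|\sum_j\E\,\mS_j^\tranH\mS_j\Big\|\le\theta .
\end{align}
Centering at most doubles the norm bound, and it decreases both second
moments in the semidefinite order. We may thus take $L=2\theta$ and
$v=\theta$. For $0<\eta\le1$ this gives
\begin{align}\label{eq:tail}
\mathbb P\Big\{\Big\|\sum_j(\mS_j-\E\mS_j)\Big\|\ge\eta\Big\}
\le(d_1+d_2)e^{-\eta^2/(4\theta)} .
\end{align}

\begin{lemma}\label{lem:conc}
Under Assumptions~\ref{as:0} and~\ref{as:1}, for any $0<\eta\le1$, both
\eqref{eq:iso} and \eqref{eq:init} hold with probability at least
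\begin{align*}
1-4Ksn^2\exp\Big(-\frac{\eta^2n}{8K\nu\mu_1r}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Put $\rho=\mu_1r/n$. In both cases we verify \eqref{eq:hyp} with
$\theta=2K\nu\rho$. By Assumption~\ref{as:0},
\begin{align}\label{eq:cov}
\E\,\vb_{k,j}\vb_{\ell,j}^\tranH=
\begin{cases}\mI,&k=\ell,\\ \bm0,&k\ne\ell.\end{cases}
\end{align}

\emph{Proof of \eqref{eq:iso}.} Let $\mA_j$ be the tuple with components
\begin{align*}
\mA_{k,j}=\calG(\vb_{k,j}\ve_j^\tran)=w_j^{-1/2}\mH_j\otimes\vb_{k,j}.
\end{align*}
The first term of $\calQ$ in \eqref{eq:Q} is the operator
$\sum_j\ip{\mA_j}{\cdot\,}\mA_j$. The second is deterministic and
positive semidefinite. Also, $\E\calQ=\calI$ by \eqref{eq:cov}. Hence
the independent positive semidefinite operators
$\mS_j=\ip{\calP_T\mA_j}{\cdot\,}\calP_T\mA_j$ satisfy
\begin{align*}
\sum_j(\mS_j-\E\mS_j)=\calP_T(\calQ-\calI)\calP_T,\qquad
\sum_j\E\mS_j\preceq\calI .
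\end{align*}
By \eqref{eq:proj} and Assumption~\ref{as:1},
\begin{align*}
\|\mS_j\|&=\fro{\calP_T\mA_j}^2
\le\sum_k\big(\fro{\mU_k^\tranH\mA_{k,j}}^2+\fro{\mA_{k,j}\mV_k}^2\big)\\
&=\sum_k\frac1{w_j}\sum_{a+c=j}
\big(\|\mU_{k,a}^\tranH\vb_{k,j}\|_2^2+\fro{\vb_{k,j}\ve_c^\tran\mV_k}^2\big)\\
&\le2K\nu\rho=\theta .
\end{align*}
It follows that
$\sum_j\E\mS_j^2\preceq\theta\sum_j\E\mS_j\preceq\theta\calI$. So
\eqref{eq:hyp} holds, with $d_1=d_2=Ksn_1n_2$.

\emph{Proof of \eqref{eq:init}.} The $(a,c)$ block of
$\mZ_{\ell,\natural}$ is
$\vx_{\ell,a+c}=\mU_{\ell,a}\bSigma_\ell\mV_\ell^\tranH\ve_c$. Every
$\vx_{\ell,j}$ occurs in the first column
$\mU_\ell\bSigma_\ell\mV_\ell^\tranH\ve_0$ or in the last block row
$\mU_{\ell,n_1-1}\bSigma_\ell\mV_\ell^\tranH$. Assumption~\ref{as:1}
therefore gives
\begin{align}\label{eq:x}
\|\vx_{\ell,j}\|_2\le\rho\smax,\qquad
\sum_j\|\vx_{\ell,j}\|_2^2\le2\rho\smax^2 .
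\end{align}
Fix $k$, and now let $\mS_j=\smax^{-1}\,y[j]\,\mH_j\otimes\vb_{k,j}$.
These matrices are independent by \eqref{eq:model}. By \eqref{eq:cov},
$\E\,y[j]\vb_{k,j}=\vx_{k,j}$ and
$\E|y[j]|^2=\sum_\ell\|\vx_{\ell,j}\|_2^2$. In particular,
\begin{align*}
\sum_j(\mS_j-\E\mS_j)
=\smax^{-1}\big(\calH\calA_k^*(\vy)-\mZ_{k,\natural}\big).
\end{align*}
Since $\|\mS_j\|\le\sqrt\nu\,|y[j]|/\smax$, the bounds \eqref{eq:x} give
\begin{align*}
\|\mS_j\|&\le\frac{\nu}{\smax}\sum_\ell\|\vx_{\ell,j}\|_2\le\theta,\\
\sum_j\E\|\mS_j\|^2&\le\frac{\nu}{\smax^2}\sum_{\ell,j}\|\vx_{\ell,j}\|_2^2
\le\theta .
\end{align*}
So \eqref{eq:hyp} holds, with $d_1=sn_1$ and $d_2=n_2$.

The lemma follows from \eqref{eq:tail} and a union bound over these
$K+1$ events, because $2Ksn_1n_2+K(sn_1+n_2)\le4Ksn^2$.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $\mM$ and $\mN$ be rank-$r$ matrices of the same size, and let
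$\mE=\mM-\mN$. If $\mY\in T(\mM)$ or $\mY=\mE$, then
\begin{align*}
\fro{(\calI-\calP_{T(\mN)})\mY}\le\frac{2\fro{\mE}}{\sigma_r(\mM)}\fro{\mY}.
\end{align*}
\end{lemma}

\begin{proof}
The left side is the distance from $\mY$ to $T(\mN)$. The pseudoinverse
$\mM^\dagger$ has norm $1/\sigma_r(\mM)$. If $\mY\in T(\mM)$, then
\eqref{eq:proj} reads $\mY=\mM\mC+\mC'\mM$ with $\mC=\mM^\dagger\mY$ and
$\mC'=(\mI-\mM\mM^\dagger)\mY\mM^\dagger$. Both $\mC$ and $\mC'$ have
Frobenius norm at most $\fro{\mY}/\sigma_r(\mM)$, and the claim follows
from
\begin{align*}
\mY-(\mE\mC+\mC'\mE)=\mN\mC+\mC'\mN\in T(\mN).
\end{align*}
If $\mY=\mE$, then $\mM\mM^\dagger\mM=\mM$ gives
\begin{align*}
\mE-\mE\mM^\dagger\mE
=\mN(\mM^\dagger\mM-\mI)+\mE\mM^\dagger\mN\in T(\mN),
\end{align*}
and $\fro{\mE\mM^\dagger\mE}\le\fro{\mE}^2/\sigma_r(\mM)$.
\end{proof}

\section{Conclusion}

We have derived the convergence theorem of \cite{xiang} from the matrix
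Bernstein inequality and elementary linear algebra, with $\log(sn)$ in
place of $\log^2(sn)$. The proof also shows where the samples are spent.
The induction step needs only \eqref{eq:iso} with $\eta=1/40$, for which
$n\gtrsim Ksr\mu_0\mu_1\log(sn)$ suffices by Lemma~\ref{lem:conc}. The
remaining factor $Ksr\kappa^2\mu_0$ in \eqref{eq:n} serves only to place
the spectral initialization within distance $R$ of the solution.

\end{document}
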